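# Undecidability and the limits of the global maximum principle for stochastic systems with delayed controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the global maximum principle for systems with delayed controls can be completed to a verifiable necessary and sufficient condition. We consider forward-backward systems whose coefficients are piecewise constant in time and independent of $x$ and $y$, with a quadratic or a recursive cost. The answer depends on the rank $r$ of the delays over $\mathbb Q$. Let the control domain be finite, the candidate control a deterministic step function, and the horizon at least twice the largest delay. If $r=1$, optimality is equivalent to finitely many linear inequalities. If $r=2$, no finite system of polynomial inequalities describes it in general, but it is decidable for rational costs and algebraic times. If $r\ge3$, optimality and the existence of an optimal control are both undecidable. This holds for one fixed time-invariant linear system with a convex quadratic cost, in which only the control domain varies. For nonnegative controls and an indefinite quadratic cost, two incommensurate delays already make it undecidable whether the value on the horizon $\delta_1+\delta_2$ is $0$ or $-\infty$.

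**Key words:** Delayed forward-backward stochastic control systems; nonconvex control domain; global maximum principle; incommensurate delays; undecidability.

**AMS subject classifications.** 93E20, 49K45, 34K35, 03D35.

## 1 Introduction

Fix a horizon $T>0$, delays $0=\delta_0<\delta_1<\dots<\delta_k<T$, and a nonempty Borel set $U\subset\mathbb R^j$. Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathscr F,\mathbb P)$, with augmented filtration $\mathbb F$. The set $\mathcal U_{ad}$ consists of the $U$-valued progressively measurable processes on $[0,T)$, extended by $0$ to negative times. Write $\mathbf u(t)=(u(t-\delta_0),\dots,u(t-\delta_k))$ and consider
$$
\begin{cases}
dx(t)=b(t,\mathbf u(t))\,dt+\sigma(t,\mathbf u(t))\,dW(t),& x(0)=0,\\
dy(t)=-f(t,z(t),\mathbf u(t))\,dt+z(t)^\top dW(t),& y(T)=h(x(T)),
\end{cases}\tag{1.1}
$$
where $x$ is a vector and $y$ is a scalar.

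**Problem (O).** Minimize $J(u)=y(0)$ over $\mathcal U_{ad}$.

Peng [18] proved the maximum principle for a nonconvex control domain and a controlled diffusion, and Hu [10] extended it to recursive costs. For systems with delay, Chen and Wu [3] treated convex domains. Meng, Shi, Wang and Zhang [15] and Guatteri and Masiero [7] treated nonconvex ones. Our starting point is the work of Li [13], who obtained a necessary condition for a recursive cost and an arbitrary domain when the coefficients depend jointly on $u(t)$ and $u(t-\delta)$.

The condition in [13, 15] changes the control at one time only. For deterministic systems, Warga and Zhu [24] and Boccia and Vinter [2] derived a stronger integral condition, which changes all delayed values together. That condition is itself a minimization over functions. A related difficulty is the description of relaxed controls for incommensurate delays [19, 24].

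This leaves a basic question. Can the pointwise principle be strengthened to a condition that is both sufficient and checkable? The first test is a class in which the adjoint equations are explicit and, without delay, the principles of Peng and Hu are already sufficient. System (1.1) under Assumption 1 below is such a class. An impossibility result for it applies to every larger class.

We show that the answer is governed by
$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\delta_1,\dots,\delta_k\}.$$
Our main example has a scalar state and a control $u=(u_1^-,u_1^+,u_2^-,u_2^+,u_3^-,u_3^+,u_0)$:
$$
dx(t)=\sum_{i=1}^3\big[u_i^-(t)-u_i^+(t-\delta_i)\big]dW^i(t),\qquad J(u)=\mathbb E\Big[x(T)^2+\int_0^Tu_0(t)\,dt\Big].\tag{1.2}
$$
The contributions are the following.

- **(i)** For any rationally independent $\delta_1,\delta_2,\delta_3$ and $T\ge2\delta_3$, no algorithm can read a finite set $U\subset\mathbb Z^7$ and decide whether (1.2) has an optimal control. Nor can one decide whether a certain fixed step control is optimal. The same holds for a smooth convex recursive cost.
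- **(ii)** The rank three is the exact threshold for testing a step control with finite $U$ under Assumption 1. For rank one there is a finite sufficient maximum principle. For rank two there is none in general, but there is a terminating algorithm when the costs are rational and the times algebraic.
- **(iii)** For nonnegative controls, finiteness of an indefinite linear-quadratic problem is undecidable with two incommensurate delays and $T=\delta_1+\delta_2$. For the one-delay system of [13], it is undecidable whether the zero control is optimal for every value of the delay.

In (1.2) the delayed controls enter additively. They interact only through Peng's second-order term or, in the recursive version, through the curvature of $f$ in $z$. Once the Hamiltonian has been identified, our arguments are deterministic, and they also apply to deterministic problems with that running cost.

The method has three steps. First, we characterize optimality by simultaneous spike variations. Second, we fold time onto a circle, where the delays generate an action of $\mathbb Z^{r-1}$. Thus a bounded horizon contains infinite lattices. Third, we run a computation on these lattices. The difficulty is that a control may break the rules of the computation at a finite price, so we must show that doing so never pays.

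Several ingredients are borrowed. The encoding of computations by Wang tiles is classical [22, 11, 5], as are counter machines [16] and their use in control theory [1]. Undecidability of lattice energies appears in [4, 23]. Our termination argument is close to Semenov's analysis of automata on almost periodic words [17], and measurable tilings for rotations are studied in [6]. A similar contrast between two and three incommensurate periods occurs in logic [8, 9]. For delay systems, the closest hardness result we know is the NP-hardness of robust stability [21].

Section 2 collects the cited tools, and Section 3 derives the variational inequalities. Section 4 treats ranks one and two, Section 5 three delays, and Section 6 nonnegative controls. The main theorems are in Section 7.

## 2 Preliminaries

We write $m(\cdot)$ for Lebesgue measure and $|F|$ for the size of a finite set. A *step function* is constant on each of finitely many intervals $[\tau,\tau')$ that partition its domain. A *step control* is a deterministic $U$-valued step function. The group $\Lambda\subset\mathbb R$ generated by the delays is isomorphic to $\mathbb Z^r$. We identify $\mathbb R/L\mathbb Z$ with $[0,L)$.

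**Proposition 2.1.** The following facts are known.

- (a) (Rokhlin lemma [12].) Let $(R^\nu)_{\nu\in\mathbb Z^2}$ be a free measure-preserving action on $[0,L)$. For every finite rectangle $Q\subset\mathbb Z^2$ and every $\eta>0$, there is a Borel set $S$ such that the sets $R^\nu S$, $\nu\in Q$, are disjoint and have total measure at least $L-\eta$.
- (b) (A consequence of [14].) A nonempty finite set $F\subset\mathbb Z^\ell$ has at least $|F|^{1-1/\ell}$ boundary edges.
- (c) ([16].) Halting is undecidable for Turing machines started on an empty tape, and for two-counter machines started with zero counters.
- (d) ([20].) The first-order theory of the ordered field of real numbers is decidable. Its definable sets are semialgebraic, that is, finite Boolean combinations of polynomial inequalities.

## 3 The variational inequalities

**Assumption 1.** The functions $b,\sigma,f$ are Borel, and are step functions of $t$ for one common partition. For control arguments in $U\cup\{0\}$, the functions $b$, $\sigma$ and $f(\cdot,0,\cdot)$ are bounded, and $f$ is uniformly Lipschitz in $z$. Moreover, $h(x)=p^\top x+x^\top Gx$ with $G$ symmetric, and one of the following holds:

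- **(Q)** $b=0$ and $f$ does not depend on $z$;
- **(R)** $G=0$.

Define the Hamiltonian and, for Borel $v:[0,T)\to U$, its integral:
$$
H(t,\mathbf a)=p^\top b(t,\mathbf a)+\operatorname{tr}\big[\sigma^\top G\sigma\big](t,\mathbf a)+f\big(t,\sigma(t,\mathbf a)^\top p,\mathbf a\big),\qquad I(v)=\int_0^TH(t,\mathbf v(t))\,dt .
$$

**Proposition 3.1.** Under Assumption 1, each $u\in\mathcal U_{ad}$ satisfies $J(u)=\mathbb E^{\mathbb P^u}[I(u)]$ for some probability $\mathbb P^u$ equivalent to $\mathbb P$. Hence $\inf J=\inf I$, and $u$ is optimal if and only if almost all of its paths minimize $I$.

*Proof.* In case (Q), Itô's isometry gives the formula with $\mathbb P^u=\mathbb P$.

In case (R), put $\bar y=y-p^\top x$ and $\bar z=z-\sigma^\top p$. Since $f$ is Lipschitz in $z$, there is a bounded progressive process $\vartheta$ with
$$d\bar y=-\big[H(t,\mathbf u)+\vartheta^\top\bar z\big]dt+\bar z^\top dW,\qquad \bar y(T)=0.$$
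Take $d\mathbb P^u/d\mathbb P=\mathcal E(\int\vartheta^\top dW)_T$ and apply Girsanov's theorem. The last assertions follow because deterministic controls are admissible. ∎

Fix a step control $u^*$. If $v:[0,T)\to U$ differs from $u^*$ at only finitely many points, define the finite sum
$$\Delta(v)=\sum_{t\in[0,T)}\big[H(t,\mathbf v(t))-H(t,\mathbf u^*(t))\big].$$
Changes made in different cosets of $\Lambda$ contribute additively to $\Delta$. The *$N$-spike condition* is
$$\Delta(v)\ge0\quad\text{whenever $v$ differs from $u^*$ at no more than $N$ points.}\tag{$\mathrm M_N$}$$

Condition $(\mathrm M_1)$ is the usual pointwise principle. In case (Q), the adjoint processes are $p+2Gx^*$, $2G\sigma^*$ and $2G$, and for $k=1$ we recover the condition of [13, 15]. In case (R) without delay we recover that of [10]. If $H$ is a sum of terms that each involve only one $u(t-\delta_i)$, then $(\mathrm M_1)$ implies every $(\mathrm M_N)$.

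**Proposition 3.2.** Under Assumption 1, a step control $u^*$ is optimal if and only if $(\mathrm M_N)$ holds for all $N$. If $r\ge2$, then $(\mathrm M_N)$ implies
$$J(u^*)-\inf J\le C\|H\|_\infty N^{-1/(r-1)},\tag{3.1}$$
where $C$ depends only on $T$ and the delays.

*Proof.* Let $v$ differ from $u^*$ on a finite set $F$. Let $v^\varepsilon$ equal $v(t)$ on $[t,t+\varepsilon)$ for each $t\in F$, and $u^*$ elsewhere. All the data are right-continuous step functions, so for small $\varepsilon$,
$$I(v^\varepsilon)-I(u^*)=\varepsilon\Delta(v).\tag{3.2}$$
This proves necessity.

Choose a basis $\beta_1,\dots,\beta_r>0$ of $\Lambda$, and let the integer $\rho$ bound the absolute values of the coordinates of all $\delta_i$. For $n>2\rho$, let $F_n$ be the set of elements of $\Lambda$ with all coordinates in $\{0,\dots,n-1\}$.

Let $v$ be any Borel control. For $t\in\mathbb R$, let $v_t$ equal $v$ on $(t+F_n)\cap[0,T)$ and $u^*$ elsewhere. This changes at most $N_n=\lceil T/\beta_1\rceil n^{r-1}$ points. If $(\mathrm M_{N_n})$ holds, then
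$$
0\le\int_{\mathbb R}\Delta(v_t)\,dt=\sum_{g\in\Lambda}\int_0^T\big[H(s,\mathbf v_{s-g}(s))-H(s,\mathbf u^*(s))\big]ds .
$$
If $g-\delta_i\in F_n$ for all $i$, the term indexed by $g$ equals $I(v)-I(u^*)$. There are at least $(n-2\rho)^r$ such $g$. If $g-\delta_i\notin F_n$ for all $i$, the term vanishes. At most $(n+2\rho)^r-(n-2\rho)^r$ terms remain, and each is bounded by $2T\|H\|_\infty$. Hence
$$I(u^*)-I(v)\le C\|H\|_\infty/n.$$
With Proposition 3.1, this gives sufficiency and (3.1). For small $N$, (3.1) is trivial after enlarging $C$. ∎

For finite $U$ and a fixed time partition, $H$ is a finite table of real numbers. Let $\mathcal K$ be the set of tables for which $u^*$ minimizes $I$.

**Proposition 3.3.** Let $r\ge2$, $T\ge2\delta_k$, $U=\{0,1\}$ and $u^*=0$. Then the order in (3.1) cannot be improved. Moreover, for a suitable partition, $\mathcal K$ is not semialgebraic.

*Proof.* Let $\alpha_1<\dots<\alpha_\ell<L$ be rationally independent delays. The rotations $R_is=s+\alpha_i \bmod L$ generate a free action of $\mathbb Z^\ell$. In case (Q), take a scalar state, $h(x)=\lambda x^2$, $f=1_{[0,L)}(t)g(t)u(t)$, and
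$$
\sigma^i=1_{[\alpha_i,L)}(t)\big[u(t)-u(t-\alpha_i)\big]+1_{[L,L+\alpha_i)}(t)\big[u(t-L)-u(t-\alpha_i)\big],\quad 1\le i\le\ell.
$$
At time $s+\alpha_i$, with $s\in[0,L)$, the coefficient $\sigma^i$ equals $u(R_is)-u(s)$. Only the values of $u$ on $[0,L)$ matter. For finite $F\subset[0,L)$,
$$\Delta(1_F)=\lambda|\partial F|+\sum_{s\in F}g(s),$$
where $\partial F$ is the set of edges $\{s,R_is\}$ with exactly one end in $F$.

First take $\ell=r-1$, $\lambda=1$ and $g=-N^{-1/\ell}$. Proposition 2.1(b), applied in each orbit, gives $(\mathrm M_N)$. But $I(1)=-LN^{-1/\ell}$ and $\|H\|_\infty\le r$. So (3.1) is sharp.

Next take $\ell=1$, $\theta=\alpha_1/L$ and $g=1_{[L-\alpha_1,L)}-c$. Every finite $F$ splits into maximal runs $s,R_1s,\dots,R_1^{n-1}s$. Such a run contributes $2\lambda+\lfloor s/L+n\theta\rfloor-nc$. Thus $u^*$ is optimal exactly when
$$2\lambda\ge\psi(c):=\sup_{n\ge1}\big(nc-\lfloor n\theta\rfloor\big).$$

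On compact subsets of $(0,\theta)$, $\psi$ is a maximum of finitely many affine functions. If one index $n$ attained the supremum on an interval $(c_0,\theta)$, then letting $c\uparrow\theta$ would show that $n\theta$ has the largest fractional part among all positive multiples of $\theta$. This is impossible for irrational $\theta$.

The corners of $\psi$ in $(0,\theta)$ therefore form an infinite discrete set, which is not semialgebraic. Since $H$ is affine in $(\lambda,c)$, Proposition 2.1(d) shows that $\mathcal K$ is not semialgebraic either. ∎

## 4 Analysis of delays of rank one and two

**Problem (V).** The input is a finite set $U$, a step control $u^*$, and a table $H$ with rational entries. The horizon, the delays and all jump times are real algebraic numbers. Decide whether $u^*$ is optimal.

**Proposition 4.1.** Let Assumption 1 hold and $\Lambda=\beta\mathbb Z$ with $\beta>0$. A step control is optimal if and only if it satisfies $(\mathrm M_N)$ with $N=\lceil T/\beta\rceil$. For finite $U$, the set $\mathcal K$ is a polyhedral cone, and Problem (V) is decidable.

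*Proof.* Each coset $s+\Lambda$, $s\in[0,\beta)$, has at most $N$ points in $[0,T)$. Additivity over cosets and Proposition 3.2 give the first claim. For finite $U$, each coset has finitely many modifications. The resulting linear forms in $H$ change with $s$ only at the residues modulo $\beta$ of $T$ and of the jump times. So there are finitely many inequalities, and they can be listed. ∎

**Proposition 4.2.** Problem (V) is decidable when $r=2$.

*Proof.* **Step 1: reduction to loops.** By linear algebra in a number field, compute a basis $\alpha,\beta>0$ of $\Lambda$. Let $\rho\ge1$ bound the absolute values of the $\alpha$-coordinates of the delays, and let $Rs=s+\alpha\bmod\beta$.

The *fibre* over $s\in[0,\beta)$ is $(s+\beta\mathbb Z)\cap[0,T)$. Describe a modification on a fibre by a letter in $\mathcal A=(U\cup\{*\})^{\lceil T/\beta\rceil}$. Here $*$ means that $u^*$ is kept, and entries for times $\ge T$ are ignored. Let $o=(*,\dots,*)$.

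A finite modification in $s+\Lambda$ is described by letters $w_n$ over $R^ns$, almost all equal to $o$. Summing fibre by fibre gives
$$\Delta=\sum_{n\in\mathbb Z}\Phi(R^ns;w_{n-\rho},\dots,w_{n+\rho}),\qquad \Phi(\cdot\,;o,\dots,o)=0.$$
In its first argument, $\Phi$ is a computable step function with algebraic jump times. After scaling, it has integer values.

Call the elements of $\mathcal A^{2\rho}$ *states*, and put $\mathbf o=(o,\dots,o)$. A word of length $2\rho+1$ is an edge $\xi\to\xi'$ from its prefix to its suffix. Used at position $s$, it costs $\Phi(s;\xi\to\xi')$ and moves the position to $Rs$. By Proposition 3.2, $u^*$ is optimal exactly when no path from $\mathbf o$ to $\mathbf o$ has negative cost. From any position, any two states can be joined in $2\rho$ steps at cost at most $K=2\rho\|\Phi\|_\infty$.

**Step 2: the algorithm.** Let $\chi(\mathbf o)=0$ and $\chi(\xi)=K$ for $\xi\neq\mathbf o$. Let $P$ be the finite set of integer functions $\phi$ on states with $-K-1\le\phi\le\chi$. Define order-preserving maps $F_s:P\to P$ by
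$$
(F_s\phi)(\xi')=(-K-1)\vee\Big(\chi(\xi')\wedge\min_{\xi\to\xi'}\big[\phi(\xi)+\Phi(s;\xi\to\xi')\big]\Big).
$$
Put $F_s^n=F_{R^{-1}s}\circ\dots\circ F_{R^{-n}s}$ and $\phi_n(s)=F_s^n\chi$, so that $\phi_{n+1}(Rs)=F_s\phi_n(s)$. The step functions $\phi_n$ can be computed exactly. For $n=1,2,\dots$, proceed as follows.

1. If $\phi_n(s)(\mathbf o)<0$ for some $s$, or some entry of $\phi_n$ equals $-K-1$, answer "not optimal".
2. Otherwise, if $\phi_n=\phi_{n-1}$ identically, answer "optimal".

Suppose rule 1 applies. No earlier entry was truncated from below. So the offending entry is at least $\chi(\xi_0)$ plus the cost of some path from a state $\xi_0$ to the offending state. Prepend a path from $\mathbf o$ of cost at most $\chi(\xi_0)$. If the offending state is not $\mathbf o$, append a path to $\mathbf o$ of cost at most $K$. The result is a negative loop.

Suppose rule 2 applies. Then $\phi_n(\cdot)(\mathbf o)=0$, and on every edge
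$$\phi_n(Rs)(\xi')\le\phi_n(s)(\xi)+\Phi(s;\xi\to\xi').$$
Summing along a loop at $\mathbf o$ shows that its cost is nonnegative.

**Step 3: termination.** Choose $(s_0,n_0)$ so that $\Psi=F^{n_0}_{s_0}$ has an image of the smallest size among all maps $F^n_s$. By right continuity, $F_s^{n_0}=\Psi$ for all $s$ in an interval $E=[s_0,s_0+\eta)$.

For $s\in E$ and $n\ge n_0$, the image of $F^n_s$ is contained in that of $\Psi$. By minimality the two images are equal. An order-preserving map sends $\chi$ to the greatest element of its image. Hence $\phi_n(s)=\Psi\chi$ for all such $s$ and $n$.

Since $R$ is an irrational rotation, there is $l_0$ such that every $s$ has $R^{-l}s\in E$ for some $0\le l\le l_0$. Then $\phi_n(s)=F^l_s\phi_{n-l}(R^{-l}s)$ does not depend on $n\ge n_0+l_0$. So the algorithm stops. ∎

## 5 Analysis of three delays

In this section $k=3$, $L=\delta_3$ and $T\ge2L$. Rational independence is assumed only where stated. Let $R_is=s+\delta_i\bmod L$ for $i=1,2$, and $R^\nu=R_1^{\nu_1}R_2^{\nu_2}$.

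### The tiles

Let $M$ be a Turing machine, possibly nondeterministic, with a one-sided tape that is initially empty. Its head starts in the first cell in state $q_0$ and moves at every step. Its halting state $q_h$ has no instruction. We may assume that every halting run has at least two steps.

A *letter* is a tape symbol $a$ or a pair $(q,a)$. A *local move* is a quadruple (old letter, new letter, left signal, right signal) of one of the forms
$$
(a,a,-,-),\qquad \big(a,(q,a),\overrightarrow{q},-\big),\qquad \big(a,(q,a),-,\overleftarrow{q}\big),
$$
$$
\big((q,a),a',-,\overrightarrow{q'}\big),\qquad \big((q,a),a',\overleftarrow{q'},-\big).
$$
The last two are included when $M$, reading $a$ in state $q$, may write $a'$, enter $q'$ and move in the indicated direction.

A *nonblank tile* is a local move together with a column mark and a row mark, each equal to "first", "middle" or "last". We impose three restrictions.

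- In a first column the left signal is $-$. In a last column the right signal is $-$.
- In a first row the old letter is the empty symbol, paired with $q_0$ exactly when the column is first.
- In a last row the new letter contains no state other than $q_h$.

A tile $\tau$ has four colours.

| Side | Colour | Replaced by $0$ when |
|---|---|---|
| left, $\tau_1^-$ | (row mark, left signal) | the column is first |
| right, $\tau_1^+$ | (row mark, right signal) | the column is last |
| bottom, $\tau_2^-$ | (column mark, old letter) | the row is first |
| top, $\tau_2^+$ | (column mark, new letter) | the row is last |

Code the nonzero colours by distinct positive multiples of $4$. Add a *blank* tile with all four colours $0$, and call the resulting set $\mathcal T$. A *seed* is a tile whose two marks are "first".

A rectangle of tiles is *linked* if every inner edge has the same nonzero colour on both sides. In a linked rectangle, column marks are constant along columns and row marks along rows. A *block* is a linked rectangle with a seed at its lower left corner and colour $0$ on all outer edges.

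Blocks of size $n_1\times n_2$ correspond to halting runs with $n_2$ steps that stay in the first $n_1$ cells. Indeed, the old letters in the bottom row form the initial configuration. In a row with one head, only the head emits a signal, and its neighbour must receive it. So the new letters form a successor configuration, which is passed to the next row. The top row must end in $q_h$. Conversely, every such run defines a block.

If $M$ is deterministic and halts, let $Q_M\subset\mathbb Z_{\ge0}^2$ be the rectangle of its smallest block, with lower left corner $0$. The rectangle of every block contains $Q_M$, and $|Q_M|$ exceeds the halting time.

For a Borel map $c:[0,L)\to\mathcal T$, put
$$\operatorname{def}(c)=\sum_{i=1}^2m\{s:c(s)_i^+\ne c(R_is)_i^-\}.$$
Let $S$ be the set of $s$ for which $c(s)$ is a seed. Let $S'\subset S$ be the set of $s$ for which the pattern $\nu\mapsto c(R^\nu s)$ contains a block with lower left corner $0$.

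**Lemma 5.1.** We have $m(S)\le2\operatorname{def}(c)+m(S')$. If $M$ is deterministic and halts, the sets $R^\nu S'$, $\nu\in Q_M$, are disjoint, and $c$ is nonblank on them.

*Proof.* For $\nu\in\mathbb Z_{\ge0}^2$, let $S_\nu$ be the set of $s\in S$ whose pattern is linked on the rectangle with corners $0$ and $\nu$.

Suppose that $w=R^\nu s$ with $s\in S_\nu$. The marks of the seed propagate along the left column and the bottom row. Therefore $\nu_i$ is the least $l\ge0$ with $c(R_i^{-l}w)_i^-=0$. Thus $w$ determines $\nu$, and the sets $R^\nu S_\nu$ are pairwise disjoint. This proves the second assertion. It also gives $\sum_\nu m(S_\nu)\le L$, so the set $D(s)=\{\nu:s\in S_\nu\}$ is finite for almost every $s\in S$.

Let $B$ be the set of points whose tile has a mismatch on one of its four sides. Then $m(B)\le2\operatorname{def}(c)$. The set of $s\in S$ with $R^\nu s\in B$ for some $\nu\in D(s)$ has measure at most
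$$\sum_\nu m(R^\nu S_\nu\cap B)\le m(B).$$

It remains to show that any other $s\in S$ with finite $D(s)$ belongs to $S'$. Let $(n_1-1,0)$ and $(0,n_2-1)$ be the last points of $D(s)$ on the axes. The tile at $(n_1-1,0)$ has no mismatch and is not linked to its right neighbour, so its column mark is "last". The preceding tiles on that axis do not have this mark. The same holds for the row marks on the other axis.

Let $0<\nu_i<n_i$ for $i=1,2$, and suppose that the left and lower neighbours of $\nu$ lie in $D(s)$. Their marks show that their sides facing $\nu$ have nonzero colours. These sides are matched, so $\nu\in D(s)$. By induction, the whole $n_1\times n_2$ rectangle is linked. Its marks force all outer colours to be $0$, so it is a block. ∎

### The control domain

Choose an injection $\iota:\mathcal T\to\{8,12,16,\dots\}$ that sends the blank tile to $8$. Let $U_M\subset\mathbb Z^7$ consist of the vectors
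$$
\begin{array}{ll}
\text{type I:}&(\kappa_1,\ \tau_1^+,\ \kappa_2,\ \tau_2^+,\ 0,\ \iota(\tau),\ 0),\\
\text{type II:}&(\tau_1^-,\ \tau_1^+,\ \tau_2^-,\ \tau_2^+,\ \iota(\tau),\ 4,\ -1_{\{\tau\text{ is a seed}\}}),\\
\text{type III:}&(\kappa_1,\ 0,\ \kappa_2,\ 0,\ 4,\ 4,\ 0),
\end{array}
$$
where $\tau\in\mathcal T$ and $\kappa_1,\kappa_2$ range over all colours, including $0$. This set is computable from $M$ in polynomial time and does not depend on the delays. Define
$$
u^*(t)=\begin{cases}(0,0,0,0,0,8,0),&0\le t<L,\\(0,0,0,0,8,4,0),&L\le t<2L,\\(0,0,0,0,4,4,0),&2L\le t<T.\end{cases}\tag{5.1}
$$

We use the state equation in (1.2), either with its quadratic cost or with the recursive cost given by
$$h(x)=x,\qquad f=5\big(\sqrt{1+|z|^2}-1\big)+u_0(t).\tag{5.2}$$
Since $\sigma$ takes values in $4\mathbb Z^3$, in both cases
$$H\ge H_0:=14\cdot1_{\{\sigma\ne0\}}+u_0(t),$$
with equality when $\sigma=0$. Let $I_0$ and $\Delta_0$ be the quantities associated with $H_0$. Note that $J(u^*)=0$.

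**Lemma 5.2.**

- (a) For every Borel control $v$ there is a map $c$ with $I_0(v)\ge-m(S')$. The set where $c$ is nonblank has measure at most $m\{v\ne u^*\}$.
- (b) If $\operatorname{def}(c)=0$, there is a Borel control $v$ with $I(v)=-m(S)$.

*Proof.* (a) Let $D=m\{t:\sigma(t,\mathbf v(t))\ne0\}$. Call the fibre $(s+L\mathbb Z)\cap[0,T)$ *sound* if $v_3^-(t)=v_3^+(t-L)$ at all its points. On a sound fibre the successive types are I, II, III, III, …, and the first two carry the same tile. Let $c(s)$ be this tile. On unsound fibres let $c(s)$ be blank. A fibre on which $v=u^*$ gives a blank tile, which proves the second claim.

The points $s$ with unsound fibres have measure at most $D$. Let $t\in[L,2L)$ and $i\in\{1,2\}$. If the fibres of $t$ and $t-\delta_i$ are sound, then, with the arguments of $c$ taken modulo $L$,
$$\sigma^i(t,\mathbf v(t))=c(t)_i^--c(t-\delta_i)_i^+.$$
Hence $\operatorname{def}(c)\le2(D+2D)=6D$.

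Between two values of type II in one fibre, the soundness equality must fail. A fibre with $l\ge1$ failures therefore has at most $l+1\le2l$ values of type II. It follows that $-\int_0^Tv_0\,dt\le m(S)+2D$. By Lemma 5.1,
$$I_0(v)\ge14D-2D-12D-m(S')=-m(S').$$

(b) Use type I on $[0,L)$ and type II on $[L,2L)$, with the tile $c(t\bmod L)$. Use type III afterwards. In types I and III choose $\kappa_i=v_i^+(t-\delta_i)$. Then $\sigma=0$ almost everywhere, and $I(v)=-m(S)$. ∎

**Proposition 5.3.** For either cost and $U=U_M$, the following hold.

- (a) If $M$ has no halting run, then $u^*$ is optimal.
- (b) Suppose that $M$ is deterministic and halts, and that $\delta_1,\delta_2,\delta_3$ are rationally independent. Then $\inf J=-L/|Q_M|$, and no optimal control exists. Nevertheless, $u^*$ satisfies $(\mathrm M_N)$ for every $N<|Q_M|$.

*Proof.* In (a) there are no blocks, so $S'$ is always empty. Apply Lemma 5.2(a) and Proposition 3.1.

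For (b), Lemma 5.1 gives $m(S')\le L/|Q_M|$. Equality would imply
$$\sum_{\nu\in Q_M}1_{R^\nu S'}=1\quad\text{a.e.}$$
Let $Q_M$ have size $n_1\times n_2$. The $l$-th Fourier coefficient of this identity, for $l\ne0$, is
$$
\widehat{1_{S'}}(l)\prod_{i=1}^2\big(1+\omega_i+\dots+\omega_i^{n_i-1}\big)=0,\qquad \omega_i=\exp(-2\pi\sqrt{-1}\,l\delta_i/L).
$$
Neither $\omega_i$ is a root of unity, so the product is nonzero. Thus $1_{S'}$ would equal the constant $1/|Q_M|\in(0,1)$ almost everywhere, which is impossible. By Lemma 5.2(a), every Borel control satisfies $I(v)>-L/|Q_M|$.

The action $(R^\nu)$ is free. Take the set given by Proposition 2.1(a) for $Q_M$ and $\eta$. On its $\nu$-th translate, let $c$ be the tile at position $\nu$ of the smallest block. Let $c$ be blank elsewhere. The outer colours of a block are $0$, so $\operatorname{def}(c)=0$. Lemma 5.2(b) gives a control with $I(v)\le-(L-\eta)/|Q_M|$. By Proposition 3.1, the infimum of $J$ is $-L/|Q_M|$ and is not attained.

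Finally, suppose that $v$ changes $N$ points and $\Delta(v)<0$. Then $\Delta_0(v)\le\Delta(v)$, and $\Delta_0(v)$ is an integer, so $\Delta_0(v)\le-1$. By (3.2), $I_0(v^\varepsilon)\le-\varepsilon$ for small $\varepsilon$. Lemmas 5.1 and 5.2(a), applied to $v^\varepsilon$, give
$$|Q_M|\,\varepsilon\le|Q_M|\,m(S')\le N\varepsilon.$$
Hence $N\ge|Q_M|$. ∎

## 6 Analysis of nonnegative controls

With a continuum of control values, a one-dimensional lattice can carry a computation. The obstacle is that a quadratic cost makes small errors cheap. We overcome it by doubling the amplitude at every step, so that the relative errors are summable.

**Lemma 6.1.** From a two-counter machine one can compute a dimension $j$ and integer matrices $A=A^\top$ and $B$ with the following property. The form
$$\mathcal Q(a)=\sum_{n\in\mathbb Z}\big(a_n^\top Aa_n+2a_n^\top Ba_{n+1}\big)$$
is nonnegative on all finitely supported sequences in $[0,\infty)^j$ if and only if the machine does not halt.

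*Proof.* **Step 1: the construction.** The machine starts in $q_0$ with zero counters and halts in $q_h\ne q_0$. Each transition $e$ has a source $q$, a target $q'$, an increment $\theta\in\{-1,0,1\}^2$, and a set $Z$ of counters tested for zero. We may assume $\theta_i\ge0$ for $i\in Z$. The transition is legal at the counter vector $c$ if $c_i=0$ for $i\in Z$ and $c+\theta\ge0$.

A vector $a\in[0,\infty)^j$ has a scalar component $a^0$ and, for each transition, a component $a^e=(\lambda,w)$ with $w=(w_1,w_2)$. For $i\in Z$, the coordinate $w_i$ is omitted and read as $0$.

Let $(\mathbf e_q)$ be an orthonormal basis indexed by the states. Define linear maps $X$ (input) and $Y$ (output) on each component by
$$
Xa^0=0,\qquad Ya^0=\mathbf e_{q_0}\otimes(a^0,0,0),
$$
$$
Xa^e=\mathbf e_q\otimes(\lambda,\,w+\lambda\theta^-),\qquad Ya^e=1_{\{q'\ne q_h\}}\,\mathbf e_{q'}\otimes(\lambda,\,w+\lambda\theta^+).
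$$
Here $\theta^\pm$ are the positive and negative parts of $\theta$.

Let $\pi(a)=\sum_{e\ne e'}|a^e|_1|a^{e'}|_1$, where the indices include $0$. On the orthant this is a quadratic form. With Frobenius norms, put $C_0=2\|X\|^2+8\|Y\|^2$, and define
$$
\mathcal Q_0(a)=\sum_n|Xa_{n+1}-2Ya_n|^2,
$$
$$
\mathcal Q(a)=2^9\mathcal Q_0(a)+(2^9C_0+1)\sum_n\pi(a_n)-\sum_n(a_n^0)^2 .
$$
This has the required form.

Suppose that the machine halts, with successive counter vectors $c_0,c_1,\dots$. Let $a_0$ have only the component $a_0^0=1$. For $l\ge1$, let $a_l$ have only the component of the $l$-th transition, equal to $2^l(1,c_{l-1}-\theta^-)$. Let all other terms be zero. Then $\mathcal Q(a)=-1$.

From now on, suppose that the machine does not halt.

**Step 2: pure sequences.** Call a sequence *pure* if each term has at most one nonzero component. We claim that finitely supported pure sequences satisfy
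$$\sum_n(a_n^0)^2\le2^8\mathcal Q_0(a).\tag{6.1}$$
To each $n$ with $a_n^0>0$, assign the indices $n,\dots,n'-1$, where $n'$ is the first later index with $a_{n'}=0$ or $a^0_{n'}>0$. These sets are disjoint. It suffices to find in each of them an index $l$ with $|Xa_{l+1}-2Ya_l|\ge a_n^0/16$.

By translation and scaling, let $n=0$ and $a_0^0=1$. Suppose that all the assigned errors are less than $1/16$. Put
$$\varepsilon_l=\frac1{16}\sum_{i=0}^{l-1}(i+2)(2/3)^{i+1}<\frac12 .$$
We prove by induction that, for every $l\ge0$, we have $l<n'$ and
$$
Ya_l=\mathbf e_{q_l}\otimes\lambda_l(1,\xi_l),\qquad \lambda_l\ge(3/2)^l,\qquad |\xi_l-c_l|_\infty\le\varepsilon_l,
$$
where $(q_l,c_l)$ is reached by a legal run of $l$ steps. This holds for $l=0$.

Assume it for $l$. The error bound shows that $Xa_{l+1}$ has a nonzero $q_l$-part. By purity, $a_{l+1}$ belongs to a transition with source $q_l$, so $l+1<n'$. Write $Xa_{l+1}=\mathbf e_{q_l}\otimes\lambda_{l+1}(1,\zeta)$. Then
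$$|\lambda_{l+1}-2\lambda_l|<\tfrac1{16},\qquad |\lambda_{l+1}\zeta-2\lambda_l\xi_l|_\infty<\tfrac1{16}.$$
In particular $\lambda_{l+1}\ge\frac32\lambda_l$. Since $|\xi_l|_\infty\le l+1$,
$$|\zeta-\xi_l|_\infty\le\frac{1+|\xi_l|_\infty}{16\lambda_{l+1}}\le\varepsilon_{l+1}-\varepsilon_l .$$
Thus $|\zeta-c_l|_\infty\le\varepsilon_{l+1}<1/2$.

If $i\in Z$, then $\zeta_i=0$, so the integer $c_{l,i}$ is $0$. If $\theta_i=-1$, then $\zeta_i\ge1$, so $c_{l,i}\ge1$. The transition is therefore legal, and its target cannot be $q_h$. Taking $c_{l+1}=c_l+\theta$ and $\xi_{l+1}=\zeta+\theta$ completes the induction. This contradicts $n'<\infty$ and proves (6.1).

**Step 3: general sequences.** Obtain $\bar a_n$ from $a_n$ by keeping one component of largest $\ell^1$ norm. Then
$$|a_n-\bar a_n|^2\le\pi(a_n),\qquad (a_n^0)^2\le(\bar a_n^0)^2+\pi(a_n),$$
and consequently
$$\mathcal Q_0(\bar a)\le2\mathcal Q_0(a)+2C_0\sum_n\pi(a_n).$$
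Applying (6.1) to $\bar a$ gives $\mathcal Q(a)\ge0$. ∎

## 7 The limits of the maximum principle

**Theorem 7.1.** Consider system (1.1) under Assumption 1, with $T\ge2\delta_k$, a finite control domain and a step control $u^*$.

- **(i)** If $r=1$, optimality of $u^*$ is equivalent to finitely many linear inequalities in $H$. Problem (V) is decidable.
- **(ii)** If $r=2$, Problem (V) is decidable. However, already for $U=\{0,1\}$, no single $(\mathrm M_N)$ is sufficient, and optimality is in general not a semialgebraic condition on $H$.
- **(iii)** If $r\ge3$, fix three rationally independent delays and relabel them $\delta_1<\delta_2<\delta_3$. Consider system (1.2), with its quadratic cost or the recursive cost (5.2), and the control (5.1). No algorithm decides, for a given finite $U\subset\mathbb Z^7$ containing the values of $u^*$, whether $u^*$ is optimal. No algorithm decides whether an optimal control exists. Moreover, there is no computable function $N(\cdot)$ such that $(\mathrm M_{N(|U|)})$ always implies optimality.

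*Proof.* Part (i) is Proposition 4.1. Part (ii) follows from Propositions 4.2 and 3.3.

For (iii), let $M$ be deterministic and take $U=U_M$. By Proposition 5.3, the following are equivalent: $M$ does not halt, $u^*$ is optimal, and an optimal control exists. Proposition 2.1(c) gives the first two claims. If a computable function $N$ as in the statement existed, every halting machine would satisfy $|Q_M|\le N(|U_M|)$. This would be a computable bound on its halting time, which is impossible. ∎

Rounding the delays to rational numbers restores decidability, but the problem remains intractable.

**Corollary 7.2.** For $k=3$ and rational data written in binary, Problem (V) is coNEXP-complete. In particular, it has no polynomial-time algorithm.

*Proof.* By Proposition 4.1, nonoptimality has a certificate of exponential length that can be checked in exponential time.

Conversely, fix a language in NEXP. From a word $w$, compute in polynomial time a nondeterministic machine $M$ and a binary integer $N\ge2$ with two properties. If $w$ is not in the language, $M$ has no halting run. If it is, $M$ has a halting run of fewer than $N$ steps. Use (1.2) with
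$$U=U_M,\qquad(\delta_1,\delta_2,\delta_3)=(N^{-2},N^{-1},1),\qquad T=2.$$

In the first case, $u^*$ is optimal by Proposition 5.3(a). In the second, there is a block with both sides at most $N$. The intervals $R^\nu[0,N^{-2})$, $0\le\nu_1,\nu_2<N$, are disjoint. Place the block on them and blank tiles elsewhere. Lemma 5.2(b) gives a control of cost $-N^{-2}$, so $u^*$ is not optimal.

The last claim follows from $\mathrm P\subsetneq\mathrm{EXP}\subset\mathrm{coNEXP}$. ∎

Finally, let $W$ be scalar and consider
$$dx(t)=\mathbf u(t)\,dW(t),\qquad J(u)=\mathbb E\big[x(T)^\top Gx(T)\big].\tag{7.1}$$
The input is now the dimension $j$ and a symmetric integer matrix $G$. The domain is $[0,1]^j$, or $[0,\infty)^j$ with square-integrable controls. By scaling and truncation, the zero control is optimal for one domain exactly when it is optimal for the other. On the orthant, the value is then $0$, and otherwise it is $-\infty$.

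**Theorem 7.3.** For system (7.1), the following hold.

- **(i)** For fixed $T$ and fixed delays of rank one, optimality of the zero control is decidable.
- **(ii)** If $k=2$, $\delta_1/\delta_2\notin\mathbb Q$ and $T=\delta_1+\delta_2$, it is undecidable. Hence no algorithm decides whether the problem on the orthant has a finite value.
- **(iii)** If $k=1$ and $T$ is fixed, it is undecidable whether the zero control is optimal for every $\delta_1\in(0,T)$.

*Proof.* We work with $U=[0,1]^j$. Assumption 1 holds, and $H(\mathbf a)=\mathbf a^\top G\mathbf a$.

(i) By Proposition 4.1, optimality means that finitely many explicit quadratic forms are nonnegative on cubes. Apply Proposition 2.1(d).

(ii) With $A,B$ from Lemma 6.1, choose $G$ so that
$$H(a_0,a_1,a_2)=a_0^\top Aa_0+2a_1^\top Ba_0+2a_0^\top Ba_2.$$
Let $R$ be the irrational rotation of $[0,T)$ by $\delta_1$. Thus $Rs=s+\delta_1$ for $s<\delta_2$, and $Rs=s-\delta_2$ otherwise. Controls vanish at negative times, so
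$$\Delta(v)=\sum_{s\in[0,T)}\big[v(s)^\top Av(s)+2v(s)^\top Bv(Rs)\big].$$
This is the sum of $\mathcal Q\big((v(R^ns))_{n}\big)$ over the orbits of $R$. After scaling, every finitely supported nonnegative sequence occurs on an orbit. By Proposition 3.2 and Lemma 6.1, zero is optimal exactly when the machine does not halt.

(iii) Take $H(a_0,a_1)=a_0^\top Aa_0+2a_1^\top Ba_0$. On each coset, $\Delta$ equals $\mathcal Q$ of a finite sequence extended by zeros. The longest such sequence has length $\lceil T/\delta_1\rceil$. So zero is optimal for every delay exactly when $\mathcal Q$ is nonnegative on all finitely supported nonnegative sequences. Apply Lemma 6.1. ∎

The systems in part (iii) satisfy the assumptions of [13].

**Remark 7.4.** For finite $U$, record the time that $\mathbf v$ spends at each value during each interval of the partition. The closure of the set of these vectors is a finite-dimensional image of the relaxed control set considered in [19, 24]. If it were semialgebraic, $\mathcal K$ would be too. Proposition 3.3 therefore rules out a description of this image by finitely many polynomial inequalities, already for two incommensurate delays and two control values.

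**Remark 7.5.** The positive results are proved only under Assumption 1 and for step controls. For bounded domains, the negative results concern exact optimality and attainment. Approximate optimality can still be certified by (3.1).
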